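\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PA}{\mathbf{PA}}

\title{Causal Discovery with Structural Equations of Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive noise makes a causal graph identifiable from an observational distribution. The same is known for a short list of related model classes, each by its own argument. We show that the particular form of the equations does not matter. A structural equation has \emph{finite order} if it can be written with finitely many unknown smooth functions of one variable and finitely many unknown smooth functions of the parents. This covers additive noise, location-scale and post-nonlinear models, as well as neural networks of any size that have unknown activation functions and are increasing in the noise. Let the data come from any analytic system that is invertible in its noise, possibly with hidden variables and feedback. We prove that, for generic noise densities, every acyclic model of finite order that fits the observed distribution is causally correct: its graph, its interventional distributions and its counterfactuals are the true ones. For two variables we determine the order in the anticausal direction exactly; it is the rank of the causal kernel. The results fail if the unknown functions may take the noise together with a second argument, or if they are merely continuous.
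\end{abstract}

\section{Introduction}\label{sec:intro}

Predicting the effect of an intervention requires causal knowledge that a joint distribution does not contain. Every distribution can be generated by structural equations along every ordering of the variables. \citet{Peters2014} show that the ambiguity disappears, up to exceptional cases, if the equations are restricted to the form $X_j=f_j(\PA_j)+N_j$.

Two questions remain. The first is which restrictions have this effect. \citet[Section~3.2]{Peters2014} observe that their multivariate argument applies to any class that is identifiable for two variables, but such classes have so far been found one at a time. The second is what a good fit means when we do not know that nature obeys the restriction. Identifiability compares members of one class. It does not exclude that a process outside the class, perhaps with hidden causes or feedback, imitates a member with the wrong graph. \citet{Peters2011} expected that this does not typically happen, and left the statement open.

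We give one answer to both questions. It suffices that no unknown function takes a noise-dependent argument together with another argument. We call such equations \emph{of finite order}. For generic noise densities, an acyclic model of finite order either does not fit or is causally correct (Theorem~\ref{thm:graph}). The true process need not be of finite order, acyclic, causally sufficient or faithful. The statement holds simultaneously for formulas of all sizes, so the graph is identifiable even in the union of all these classes.

The reason is that reversing a mechanism by Bayes' rule produces an indefinite integral that depends on a parameter. We show that no formula with univariate functions expresses this integral, unless the kernel is a finite sum of products. Continuous hidden causes create the same obstruction.

The rest of this section fixes the setting. Section~\ref{sec:exi} reviews earlier results. Section~\ref{sec:ide} contains the theorems, first for two variables and then in general, and Section~\ref{sec:alg} derives a search procedure for the population case. All proofs are in Appendix~\ref{app}.

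\subsection{Structural Equation Models}\label{sec:sem}

Consider real variables $X_1,\dots,X_m$, of which those with index in $V=\{1,\dots,p\}$ are observed. For a set $S$ of indices, $-S$ denotes its complement in $\{1,\dots,m\}$. Smooth means $C^\infty$. The data generating process is a structural equation model (SEM)
\begin{equation}\label{eq:sem}
X_i=f_i(X_{-i},N_i),\qquad i=1,\dots,m,
\end{equation}
with independent real noise variables $N_i$. A function $f_i$ may ignore any of the variables $X_{-i}$. We call a value $u\in\R^m$ of the noise vector $N$ a \emph{unit}.

\begin{condition}\label{cond}
(a) Each $f_i$ is real analytic, and $u_i\mapsto f_i(x_{-i},u_i)$ is a bijection of $\R$ with positive derivative. We write $n_i(x)$ for the solution $u_i$ of $f_i(x_{-i},u_i)=x_i$.

(b) For each $S\subseteq V$, the map $x\mapsto (x_S,n_{-S}(x))$ is a diffeomorphism of $\R^m$.
\end{condition}

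In an acyclic SEM the maps in (b) are triangular, and (b) follows from (a). With feedback, (b) is a smooth version of unique solvability under interventions \citep{Bongers2021}. An observed variable may have several hidden parents, so it need not be a function of its observed causes and one scalar noise.

\subsection{Interventions and True Causal Graphs}\label{sec:tcg}

Let $X^S(x_S,u_{-S})$ be the inverse of the map in Condition~\ref{cond}(b). It is the state of unit $u$ under the intervention $do(X_S=x_S)$. These states are the \emph{counterfactuals}, and the law of $X^S(x_S,N_{-S})$ is the \emph{interventional distribution}. Without intervention we have $X=X^\emptyset(N)$. When we say that a variable is a function of $N_K$, we mean this for every unit.

Following \citet[Section~1.3]{Peters2014}, a directed acyclic graph (DAG) over $V$ is a \emph{true causal graph} if the law of $X_V$ is Markov with respect to it and its truncated factorizations give all interventional distributions of $X_V$. With hidden variables or feedback there is usually no such DAG. A DAG satisfies \emph{causal minimality} if the law is Markov with respect to it but to none of its proper subgraphs.

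\subsection{Generic Noise Densities}\label{sec:gen}

For $D\subseteq V$, $x\in\R^D$ and $h\in\R^{-D}$, put $n^D(x,h)=n_D(X^D(x,h))$. This is the value of $N_D$ that produces $X_D=x$ when $N_{-D}=h$. The map $(x,h)\mapsto u=(n^D(x,h),h)$ is an analytic diffeomorphism. If $N_i$ has a density proportional to $q_i$, then $X_D$ has a density proportional to
\begin{equation}\label{eq:rho}
\rho_q(x)=\int\prod_{i\in D}q_i\big(n^D_i(x,h)\big)\prod_{l\notin D}q_l(h_l)\,\big|\det\partial_xn^D(x,h)\big|\,dh .
\end{equation}

We need a tail condition to differentiate this integral. Fix a continuous nondecreasing function $w(t)\ge1+t$ such that each partial derivative of each $n^D$ is bounded by a constant times a power of $w(\|u\|_\infty)$. Such a $w$ always exists, because only countably many continuous functions of $u$ have to be dominated. Let
\[
\E=\Big\{q\in C^\infty(\R):\ \sup_t w(|t|)^k|q^{(l)}(t)|<\infty\ \text{ for all }k,l\ge0\Big\},
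\]
with the topology given by these seminorms. By dominated convergence, $q\mapsto\rho_q$ is a continuous multilinear map from $\E^m$ to $C^\infty(\R^D)$. If the SEM is acyclic and the $f_i$, the $n_i$ and their derivatives grow at most polynomially, we can take $w(t)=1+t$. Then $\E$ is the Schwartz space.

Choose any strictly positive densities $q_1^0,\dots,q_m^0\in\E$ and any $e_1,e_2,\ldots\in C_c^\infty(\R)$ whose span is dense in $\E$. Choose $\varepsilon_{it}>0$ so small that $\sum_t\varepsilon_{it}e_t$ converges absolutely in $\E$ and $\sum_t\varepsilon_{it}|e_t|\le q_i^0/2$. Set
\begin{equation}\label{eq:pert}
q_i=q_i^0+\sum_{t\ge1}\theta_{it}e_t,
\end{equation}
where the $\theta_{it}\in[-\varepsilon_{it},\varepsilon_{it}]$ are independent and have Lebesgue densities.

\begin{definition}
A statement holds \emph{for generic noise densities} if it holds with probability one under every such scheme~\eqref{eq:pert}.
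\end{definition}

The perturbation may be arbitrarily small. The mechanisms $f_i$ are not perturbed, so linear or additive equations and cancellations between them are all preserved.

\section{Existing Results}\label{sec:exi}

\subsection{Identifiability Within a Model Class}

Identifiability up to exceptional cases is known for linear non-Gaussian models \citep{Shimizu2006}, additive noise models \citep{Hoyer2009,Peters2014}, post-nonlinear models \citep{Zhang2009}, location-scale models and affine flows \citep{Khemakhem2021,Immer2023}, and conditionally parametric models \citep{Bodik2023}. \citet{Ni2026} gives a recent survey. The nonlinear results typically equate a forward and a backward density and study the resulting equation, which is specific to the class. \citet{Xi2025} describe general bijective mechanisms by their velocity fields and obtain a criterion of this kind. \citet{Goudet2018} fit generative networks of limited size and find empirically that the causal direction fits better. We know of no published result that covers networks of arbitrary size with unknown activation functions.

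\subsection{Fitted Models under Violated Assumptions}

\citet{Janzing2010} show for two unconfounded variables that an additive noise model in the wrong direction requires the law of the cause to be tuned to the mechanism. Hidden variables and feedback have been studied under the assumption that the true process is itself additive \citep{Janzing2009,Mooij2011,Maeda2021}. \citet{Schultheiss2024} allow an arbitrary acyclic SEM and use independent residuals as a proxy for causal correctness. They prove that correctness implies the proxy, and regard failures of the converse as pathological. Theorem~\ref{thm:main} proves such a converse for all equations of finite order.

Our use of genericity follows the justification of faithfulness by \citet{Meek1995}. \citet{Mayer2024} shows that two given functions of the noise are independent for all noise laws only if they use disjoint sets of noise variables. Our conclusion has the same form, but our residual is fitted and changes with the noise law. Counterfactuals are known to be identifiable if the graph is given and the true mechanisms are monotone in a scalar, unconfounded noise \citep{Nasr2023}. Here these properties of the observed variables are consequences of the fit.

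\subsection{Superpositions}

Which functions can be built from functions of fewer variables is the subject of Hilbert's thirteenth problem. For continuous functions, univariate ones and addition suffice \citep{Kolmogorov1957}. For smooth functions they do not, as one sees by counting Taylor coefficients \citep[see][]{Ostrowski1920}. Counting is not enough for us: the density of the cause is a single univariate function, and the competing model may use many. We borrow the idea of linearizing a superposition in its unknown functions from the work of Vitushkin and Henkin \citep{Vitushkin1967}.

\section{Identifiability of Models of Finite Order}\label{sec:ide}

Let $Y$ be a response and $X_S$ a vector of regressors. An equation $Y=g(X_S,N)$ that is strictly increasing in a continuous independent noise $N$ can be rewritten as $C(Y\mid X_S)=R$. Here $C$ is the conditional distribution function, and the \emph{residual} $R$ is uniform on $(0,1)$. We therefore place our restriction on $C$. Since passing from $g$ to $C$ means solving for $N$, we allow implicit formulas.

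\begin{definition}\label{def:order}
A \emph{template of order $r$} is a smooth map $\Theta$ from an open subset of $\R\times\R^d\times\R^r\times\R^\ell$ to $\R^d$, for some $\ell$ and some $d\ge\max(r,1)$. It \emph{represents} a function $c(x_S,y)$ on an open set $\Omega$ if there are smooth univariate functions $\varphi_1,\dots,\varphi_r$, a smooth $\R^\ell$-valued function $a(x_S)$ and a smooth map $v:\Omega\to\R^d$ with $v_d=c$ such that
\begin{equation}\label{eq:template}
\Theta\big(y,\,v,\,\varphi_1(v_1),\dots,\varphi_r(v_r),\,a(x_S)\big)=0\qquad\text{on }\Omega,
\end{equation}
and the derivative of the left-hand side with respect to $v$ is invertible there.

Fix a countable \emph{dictionary} of templates that contains all polynomial maps with integer coefficients. The \emph{order} of the law of $Y$ given $X_S$ is the least order of a template in the dictionary that represents a version of $C$ on some nonempty open set. It is infinite if there is no such template.
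\end{definition}

The dictionary must be chosen before the noise densities are drawn, and is otherwise arbitrary. The functions $\varphi_i$ and $a$ may depend on the observed distribution in any way. Real parameters are constant components of $a$.

\begin{example}\label{ex:classes}
Let all functions below, including the distribution function of the noise, be smooth.
\begin{enumerate}
\item[(i)] Additive noise models have $C=\varphi(y-a(x_S))$, and location-scale models have $C=\varphi(a_1(x_S)y+a_2(x_S))$. Their order is at most one.
\item[(ii)] Post-nonlinear models have $C=\varphi_2(\varphi_1(y)-a(x_S))$ and order at most two.
\item[(iii)] Let $g(x_S,u)$ be computed from $u$ and functions of $x_S$ by additions, multiplications and $r$ applications of univariate functions, with $\partial_ug>0$. Then $Y=g(X_S,N)$ has order at most $r+1$. Indeed, let $v$ list $u$, all intermediate values, and the distribution function of $N$ at $u$. Use one equation for each computed value and the equation $g=y$. The derivative with respect to $v$ is invertible because $\partial_ug\neq0$. This covers feedforward networks of any width and depth, with a different unknown activation function at each neuron.
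\item[(iv)] A finite mixture of equations as in (i)--(iii), with weights depending on $x_S$, has finite order.
\item[(v)] A conditionally parametric model $C=G(y;a(x_S))$ has order zero once the template $v-G(y;a)$ is in the dictionary. Any other countable collection of known multivariate functions can be added in the same way.
\end{enumerate}
A representation is needed only on one open set, so piecewise smooth fitted models, such as ReLU networks, are included.
\end{example}

\subsection{The Bivariate Case}

Let $Y$ be the cause and $X$ the effect, so that regressing $Y$ on $X$ goes in the wrong direction. Let $\pi(x\mid y)$ be the density of the effect given the cause. Its \emph{rank} is the dimension of the span of the functions $\pi(x\mid\cdot)$, $x\in\R$. In the next theorem only the density of the cause is perturbed, and $w$ is arbitrary.

\begin{theorem}\label{thm:biv}
Let $\pi$ be strictly positive and analytic on $\R^2$. For a generic density of the cause, the order of the law of the cause given the effect equals the rank of $\pi$.
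\end{theorem}
\begin{proof}See Appendix~\ref{app:biv}.\end{proof}

\begin{corollary}\label{cor:anm}
Let $X=f(Y)+N$, where $f$ is analytic and not constant, and $N$ is independent of $Y$ and has a positive analytic density. For a generic density of $Y$ there is no backward model of any finite order.
\end{corollary}
\begin{proof}See Appendix~\ref{app:biv}.\end{proof}

The genericity result of \citet{Hoyer2009} and \citet[Section~3.1]{Peters2014} excludes backward models with additive noise. Corollary~\ref{cor:anm} excludes all models of Example~\ref{ex:classes} at once.

\subsection{Multivariate Models, Hidden Variables and Feedback}

We return to the SEM~\eqref{eq:sem}. When all noise densities are generic, the exception for kernels of finite rank disappears. We first state the result for a single regression. It applies even if no DAG describes the other variables.

\begin{theorem}\label{thm:main}
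Assume Condition~\ref{cond}. For generic noise densities, the following holds for all $j\in V$ and $S\subseteq V\setminus\{j\}$. If the law of $X_j$ given $X_S$ has finite order, then its distribution function has a continuous version $C(y\mid x_S)$ that is strictly increasing in $y$, and:
\begin{enumerate}
\item[(i)] There is a set $K$ with $j\in K$ and $K\cap S=\emptyset$ such that the residual $R=C(X_j\mid X_S)$ is a function of $N_K$, and $X_S$ is a function of $N_{-K}$.
\item[(ii)] For every unit $u$ and every value $x_S$,
\[
X^S_j(x_S,u_{-S})=C^{-1}\big(R(u)\mid x_S\big).
\]
In particular, $C(\cdot\mid x_S)$ is the distribution function of $X_j$ under $do(X_S=x_S)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

By (i), a fit rules out both confounding and an effect of the response on the regressors. By (ii), it also shows that all other influences on the response can be combined into one scalar, which the fitted residual recovers.

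We say that a DAG $\G$ over $V$ \emph{fits with finite order} if the law of $X_V$ is Markov with respect to $\G$ and the law of each $X_j$ given its parents $X_{\PA_j}$ has finite order. The \emph{fitted SEM} consists of the equations $C_j(X_j\mid X_{\PA_j})=R_j$. The following is our main result.

\begin{theorem}\label{thm:graph}
Assume Condition~\ref{cond}. For generic noise densities, every DAG $\G$ that fits with finite order is a true causal graph. Its fitted SEM predicts the observed variables correctly for every unit and every intervention on observed variables. At most one such DAG satisfies causal minimality. It has the edge $i\to j$ if and only if $X_j^{V\setminus\{j\}}$ depends on $x_i$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:graph}.\end{proof}

\citet[Section~1.4]{Peters2014} give two SEMs that agree on all interventions and disagree on a counterfactual, and they refrain from counterfactual claims. Theorem~\ref{thm:graph} shows that, in our setting, a fitted additive noise model does support such claims.

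Identifiability in the usual sense is a special case, and for it smoothness is enough.

\begin{corollary}\label{cor:smooth}
Suppose there are no hidden variables. Then Theorem~\ref{thm:graph} remains true for smooth instead of analytic $f_i$, provided that the sets on which the fitted $C_j$ are represented have dense union for each $j$. In particular, consider acyclic SEMs whose equations are as in Example~\ref{ex:classes}(iii), of arbitrary sizes, and map the noise onto $\R$. For any such mechanisms and generic noise densities, the causally minimal DAG is identifiable within this whole class.
\end{corollary}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\subsection{Limits of the Result}\label{sec:limits}

The following examples show that the main restrictions are needed.

\begin{example}\label{ex:limits}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{Two arguments.} If one unknown function of two variables is allowed, we may take it to be $C(y\mid x)$. Both directions then fit every smooth bivariate model.
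\item[(ii)] \emph{Continuous functions.} By the theorem of \citet{Kolmogorov1957}, every continuous function of $(x_S,y)$ on a compact box equals $\sum_{i=1}^{2|S|+3}\varphi_i(\psi_i(y)+a_i(x_S))$ for some continuous $\varphi_i,\psi_i,a_i$. Without smoothness, this one formula would represent every continuous conditional distribution function.
\item[(iii)] \emph{Special noise densities.} A Gaussian distribution is fitted by additive noise models along every ordering.
\item[(iv)] \emph{Discrete hidden variables.} Let $H$ be a fair coin, $X=H+N_1$ and $Y=H+N_2$. Then $C(y\mid x)=a(x)\varphi(y)+(1-a(x))\varphi(y-1)$, where $\varphi$ is the distribution function of $N_2$. So $X\to Y$ fits with finite order for all smooth positive noise densities, although it is not a true causal graph.
\end{enumerate}
\end{example}

\section{Algorithm}\label{sec:alg}

The sink elimination of \citet{Mooij2009}, called RESIT by \citet{Peters2014}, extends to our setting. Suppose an oracle decides whether a conditional law has finite order.
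\begin{enumerate}
\item Start with $D=V$.
\item Look for $j\in D$ such that the law of $X_j$ given $X_{D\setminus\{j\}}$ has finite order. If there is none, abstain.
\item Let $\PA_j$ consist of the regressors on which this conditional law depends. Remove $j$ from $D$, and return to step~2 unless $D$ is empty.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Assume Condition~\ref{cond}. For generic noise densities, the procedure abstains if and only if no DAG fits with finite order. Otherwise it returns the causally minimal true causal graph of Theorem~\ref{thm:graph}. It makes at most $p(p+1)/2$ oracle calls.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

If the oracle accepts only a subclass, for example smooth additive noise or post-nonlinear equations, any returned graph is still correct by Theorem~\ref{thm:graph}. Equations found before an abstention are correct by Theorem~\ref{thm:main}.

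\section{Discussion and Future Work}

Additivity is one of many restrictions that reveal causal structure. Any explicit formula will do, as long as its unknown functions are smooth and take either one argument or only the parents. For generic noise, a fit also establishes acyclicity and the absence of confounding among the observed variables, so these need not be assumed beforehand.

The generality has a price. \citet{Peters2014} need only three derivatives and describe their exceptional set by an explicit differential equation. We need infinitely many derivatives, and analytic mechanisms when variables are hidden, and we show only that the exceptional set is null. Our results also concern exact fits to the population distribution. Large networks approximate mechanisms in either direction, so a method for finite samples must limit the size and the roughness of its models. It would be useful to know how fast the order must grow to approximate an anticausal mechanism. Theorem~\ref{thm:biv} suggests that the singular values of the causal kernel govern this rate, but we have not proved this.

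\appendix
\section{Proofs}\label{app}

We write $J^k_zf$ for the Taylor polynomial of degree $k$ of $f$ at $z$. A point is \emph{rational} if all its coordinates are. The index $j$ of the response is fixed, and $q[e]$ denotes $q$ with $q_j$ replaced by $e$. By multilinearity, $\partial\rho_q/\partial\theta_{jt}=\rho_{q[e_t]}$.

\subsection{Some Lemmata}\label{app:lem}

A \emph{polynomial} on $\E^m$ is a finite sum of continuous multilinear forms evaluated on the diagonal.

\begin{lemma}\label{lem:poly}
If $Q$ is a nonzero polynomial on $\E^m$, then $Q(q)\neq0$ almost surely.
\end{lemma}
\begin{proof}
We use induction on the degree. If the derivative of $Q$ in direction $e_t$ in the $i$th argument vanishes identically for all $i$ and $t$, then $Q$ is constant, because the $e_t$ have dense span. Otherwise one such derivative $Q'$ is a nonzero polynomial of lower degree, so $Q'(q)\ne0$ almost surely. Given all other coefficients, only finitely many values of $\theta_{it}$ satisfy $Q(q)=0\neq Q'(q)$. This event is therefore null.
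\end{proof}

We use the theorem of \citet{Sard1942}: the critical values of a smooth real function on a second countable manifold form a Lebesgue null set.

\begin{lemma}\label{lem:sard}
Let $G:\M\to\R^k$ and $\tau:\M\to\R$ be smooth on a second countable manifold $\M$. Let $Z$ be the set of points at which $G=0$ and $d\tau$ vanishes on $\ker dG$. Then $\tau(Z)$ is null.
\end{lemma}
\begin{proof}
We use induction on $\dim\M$. Points of $Z$ with $dG=0$ are critical for $\tau$, so their image is null. This also settles dimension zero. Every other point of $Z$ lies on one of the hypersurfaces $\{G_i=0,\ dG_i\ne0\}$. Restricting $G$ to this hypersurface does not change $\ker dG$, so the induction hypothesis applies.
\end{proof}

The next lemma replaces the nonlinear equation~\eqref{eq:template} by a linear one. Suppose that $\rho_q$ is smooth and positive and that the law of $Y$ given $X_S$ has order $r<\infty$. On a small enough open box $\Omega$ we then have
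\begin{equation}\label{eq:fit}
\rho_q(x_S,y)=b(x_S)\,\partial_yc(x_S,y),
\end{equation}
where $c$ is represented by a template of order $r$ and $b$ is smooth. Indeed, \eqref{eq:fit} holds almost everywhere with $b$ the marginal of $\rho_q$. On a box where $\partial_yc>0$, the smooth function $\rho_q/\partial_yc$ is therefore independent of $y$.

\begin{lemma}\label{lem:tangent}
Let $q\mapsto\rho_q$ be a continuous multilinear map from $\E^m$ to $C^\infty(\R^S\times\R)$. Almost surely, every representation~\eqref{eq:fit} of order $r$ has the following property. There are finitely many smooth functions $A_i,v_i,B_l$ on $\Omega$, with $B_1=1$, such that the space
\begin{equation}\label{eq:T}
\T=\Big\{\sum_{i=1}^rA_i\,\chi_i(v_i)+\sum_lB_l\,\psi_l(x_S):\ \chi_i,\psi_l\text{ smooth}\Big\}
\end{equation}
satisfies $J^k_z\rho_{q[e]}\in J_z^k(\partial_y\T)$ for all $e\in\E$, all $k$ and all rational $z\in\Omega$.
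\end{lemma}
\begin{proof}
Fix a template $\Theta$, a rational point $z$, and integers $k,t$. There are countably many such choices. Let $\M$ be the set of tuples $\omega=(\varphi,a,b,v^0)$ such that $\varphi_i,a,b$ are polynomials of degree at most $k+2$ and $v^0$ solves~\eqref{eq:template} at $z$ with invertible derivative. By the implicit function theorem, $\M$ is a finite-dimensional manifold with local coordinates $(\varphi,a,b)$. Moreover, $v^0$ extends to a solution $v$ near $z$ that depends smoothly on $\omega$. Put $\Phi(\omega)=J^k_z(b\,\partial_yv_d)$.

Consider the event that some $\omega\in\M$ satisfies
\begin{equation}\label{eq:bad}
\Phi(\omega)=J^k_z\rho_q\qquad\text{and}\qquad J^k_z\rho_{q[e_t]}\notin\operatorname{im}d\Phi(\omega).
\end{equation}
An equation and rank conditions define a $\sigma$-compact subset of $\M\times\prod[-\varepsilon_{it},\varepsilon_{it}]$. The event is its projection and hence measurable. Fix all coefficients except $\theta=\theta_{jt}$. Apply Lemma~\ref{lem:sard} on $\M\times\R$ with $G(\omega,\theta)=\Phi(\omega)-J^k_z\rho_q$ and $\tau=\theta$. Its set $Z$ is given exactly by~\eqref{eq:bad}. By Fubini's theorem the event is null. We discard all these events.

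Now take a representation~\eqref{eq:fit}, and let $\Gamma$ be the invertible derivative in Definition~\ref{def:order}. Varying the unknown functions in~\eqref{eq:template} gives
\[
\delta v=-\Gamma^{-1}\Big(\sum_i\partial_{\varphi_i}\Theta\cdot\delta\varphi_i(v_i)+\sum_l\partial_{a_l}\Theta\cdot\delta a_l(x_S)\Big).
\]
So $\delta(bv_d)=b\,\delta v_d+v_d\,\delta b$ has the form~\eqref{eq:T}. This defines the $A_i$ and $B_l$, to which we add $B_1=1$.

Given $z$ and $k$, replace $\varphi_i,a,b$ by their Taylor polynomials of degree $k+2$ at $v_i(z)$ and at $z_S$, respectively. This yields $\omega\in\M$. The replacement does not change $J^{k+1}_z$ of $v$, $A_i$ or $B_l$, since the last two involve at most first derivatives of the unknown functions. Hence $\Phi(\omega)=J^k_z\rho_q$ and $\operatorname{im}d\Phi(\omega)\subseteq J^k_z(\partial_y\T)$. As~\eqref{eq:bad} does not occur, the claim holds for every $e_t$. It extends to all $e\in\E$ by linearity and continuity, because finite-dimensional subspaces are closed.
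\end{proof}

For a smooth function $\gamma(\xi,s)$, define the \emph{Taylor rank} at a point as the rank of the infinite matrix $(\partial_\xi^\alpha\partial_s^\beta\gamma)_{\alpha,\beta\ge0}$. A finite lower bound on the Taylor rank persists in a neighborhood. We will use the following observation.
\begin{equation}\label{eq:anti}
\begin{gathered}
\text{If }\zeta=0,\ \partial_\xi\zeta\ne0,\ \partial_s\zeta\neq0\text{ and }\gamma\ne0\text{ at a point,}\\
\text{then }\det\big(\partial_\xi^\alpha\partial_s^\beta(\zeta^r\gamma)\big)_{0\le\alpha,\beta\le r}\ne0\text{ at that point.}
\end{gathered}
\end{equation}
Indeed, the entries vanish for $\alpha+\beta<r$ and are nonzero for $\alpha+\beta=r$.

The next lemma is the central step. It says that the integrals $\int\chi(s)\gamma(\xi,s)\,ds$, with $\chi$ arbitrary, need as many univariate functions of $s$ as the rank of $\gamma$.

\begin{lemma}\label{lem:rank}
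Let $\Omega\subseteq\R^2$ be open, with coordinates $(\xi,y)$, and let $\T$ be of the form~\eqref{eq:T} with $x_S=\xi$ and $B_1=1$. Let $s_a,\kappa_a$ be finitely many pairs of smooth functions on $\Omega$, and let $t_a\geq 0$ be integers. Assume:
\begin{enumerate}
\item[(a)] At some point of $\Omega$, all $\partial_ys_a$ are nonzero, the $ds_a$ are pairwise linearly independent, and each $\kappa_a/\partial_ys_a$ has Taylor rank at least $t_a$ in the coordinates $(\xi,s_a)$.
\item[(b)] $J^k_z(\chi(s_a)\kappa_a)\in J^k_z(\partial_y\T)$ for all $a$, all polynomials $\chi$, all $k$ and all rational $z\in\Omega$.
\end{enumerate}
Then $\sum_at_a\le r$.
\end{lemma}
\begin{proof}
We repeatedly replace $\Omega$ by a nonempty connected open subset. First we arrange that (a) holds everywhere and that each $(\xi,s_a)$ is a coordinate system. Next we arrange that each $dv_i$ and each $dv_i\wedge ds_a$ vanishes either everywhere or nowhere. If $v_i$ is constant, we replace its term by $A_i\psi(\xi)$, which only enlarges $\T$. Each remaining $dv_i$ is parallel to at most one $ds_a$. Let $r_a$ be the number of those parallel to $ds_a$. It suffices to prove $t_a\le r_a$. Fix $a$, use the coordinates $(\xi,s)$ with $s=s_a$, and put $\gamma=\kappa_a/\partial_ys_a$.

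\emph{Step 1: a differential operator that annihilates $\T$.} Let $W$ be a vector field and $F_1,\dots,F_t$ smooth functions. On a smaller open set, some product of at most $t$ operators of the form $W-g$, with $g$ a smooth function, annihilates all $F_i$. To see this, let $L'$ annihilate $F_1,\dots,F_{t-1}$ and put $F=L'F_t$. If $F\equiv0$, keep $L'$. Otherwise restrict to $\{F\neq0\}$ and take $(W-(WF)/F)L'$. Such a product also annihilates $F_i\,\eta$ for every function $\eta$ with $W\eta=0$.

Apply this with $W=\partial_\xi$ to the $r_a$ terms of~\eqref{eq:T} with $\partial_\xi v_i=0$. We obtain an operator $L$ that annihilates these terms, contains no $\partial_s$, and is monic in $\partial_\xi$ of order at most $r_a$. If $r_a=0$, then $L$ is the identity.

Each other term has the form $A\chi(v)$ with $\partial_\xi v\ne0$; this includes the case $v=\xi$. The field $W=\partial_s-(\partial_sv/\partial_\xi v)\partial_\xi$ annihilates all functions of $v$. Any differential operator maps $A\chi(v)$ to a finite sum $\sum_iF_i\,\chi^{(i)}(v)$ whose coefficients $F_i$ do not depend on $\chi$. We can therefore remove these terms one after another by composing on the left with factors $W-g$. The result is an operator $P$ such that
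\[
PL\,\T=0,\qquad P=\partial_s^{\nu}+\sum_{\beta<\nu}P_\beta\,\partial_s^\beta,
\]
where the $P_\beta$ have smooth coefficients and differentiate only in $\xi$.

\emph{Step 2: testing the operator.} Restrict to a rectangle in $(\xi,s)$, and translate $s$ so that the rectangle meets $\{s=0\}$. For integers $M\ge\nu$ put
\[
I_M(\xi,s)=\int_0^s\sigma^M\gamma(\xi,\sigma)\,d\sigma .
\]
Then $\partial_yI_M=s^M\kappa_a$. By (b), at each rational point $I_M$ agrees to any given order with an element of $\T$ plus a function of $\xi$. Functions of $\xi$ belong to $\T$. Hence $PLI_M=0$ at all rational points, and by continuity everywhere.

Since $L$ contains no $\partial_s$, the functions $\partial_s^\beta LI_M$ vanish on $\{s=0\}$ for $\beta\le M$. Since $P$ is monic in $\partial_s$ of order $\nu\le M$, differentiating $PLI_M=0$ in $s$ shows inductively that they vanish there for all $\beta$.

Write the formal Taylor expansions in $s$ as $L\sim\sum_\alpha s^\alpha L_\alpha$ and $\gamma\sim\sum_\beta s^\beta\gamma_\beta(\xi)$. The coefficient of $s^{M+1+k}$ in $LI_M$ is
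\[
\sum_{\beta=0}^k\frac{L_{k-\beta}\,\gamma_\beta}{M+\beta+1}=0\qquad\text{for all }M\ge\nu .
\]
The sequences $M\mapsto1/(M+\beta+1)$ are linearly independent. Thus $L_0\gamma_k=0$ for every $k$. But $L_0$ is a monic ordinary differential operator of order at most $r_a$. The $\gamma_k$ therefore span a space of dimension at most $r_a$, and $t_a\le r_a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:biv} and Corollary~\ref{cor:anm}}\label{app:biv}

\begin{proof}
Here $\rho_q(x,y)=q(y)\pi(x\mid y)$. Suppose that the order is $r<\infty$. By Lemma~\ref{lem:tangent}, hypothesis (b) of Lemma~\ref{lem:rank} holds with $\xi=x$, $s_1=y$ and $\kappa_1=\pi$, since every polynomial agrees locally with an element of $\E$. So $\pi$ has Taylor rank at most $r$ on $\Omega$. Being analytic, $\pi$ is then locally a sum of $r$ products of a function of $x$ and a function of $y$. The determinant $\det(\pi(x_i\mid y_l))_{i,l\le r+1}$ vanishes on an open set and hence everywhere. Thus the rank of $\pi$ is at most $r$.

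Conversely, let $\pi$ have rank $r<\infty$. The function $b(x)=\int\rho_q(x,y)\,dy$ is finite almost everywhere. So we can choose $x_1,\dots,x_r$ with $b(x_i)<\infty$ such that the $\pi(x_i\mid\cdot)$ form a basis. Then $\pi(x\mid y)=\sum_i\alpha_i(x)\pi(x_i\mid y)$ with smooth $\alpha_i$, and $b=\sum_ib(x_i)\alpha_i$ is smooth and positive. Hence
\[
C(y\mid x)=\sum_{i=1}^r\frac{\alpha_i(x)}{b(x)}\int_{-\infty}^yq(t)\pi(x_i\mid t)\,dt .
\]
This is represented by a polynomial template of order $r$.

For the corollary, the Fourier transform shows that distinct translates of a probability density are linearly independent. As $f$ takes infinitely many values, $\pi$ has infinite rank.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

There are finitely many pairs $(j,S)$, so we fix one. Put $D=S\cup\{j\}$, write $x=(x_S,y)$, and abbreviate $n_i^D$ to $n_i$. By Condition~\ref{cond}(b), applied to $\emptyset$, $S$ and $D$, the maps
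\begin{equation}\label{eq:diffeo}
x\mapsto n_D(x,h)\quad\text{and}\quad y\mapsto n_j(x_S,y,h)\quad\text{are diffeomorphisms of $\R^D$ and $\R$.}
\end{equation}

Form a bipartite graph by joining $i\in D$ to $l\notin D$ if $\partial n_i/\partial h_l\not\equiv0$. Let $K$ be the connected component of $j$, and put $A=K\cap D$, $B=K\setminus D$ and $\eta=h_B$. Then $n_A$ depends on $h$ only through $\eta$, and the other $n_i$ do not depend on $\eta$. Equation~\eqref{eq:rho} becomes
\begin{align}
\rho_q(x)&=\int\prod_{i\in A}q_i(n_i(x,\eta))\prod_{l\in B}q_l(\eta_l)\;\kappa(x,\eta)\,d\eta,\label{eq:block}\\
\kappa(x,\eta)&=\int\prod_{i\in D\setminus A}q_i(n_i(x,h))\prod_{l\notin D\cup B}q_l(h_l)\;|\det\partial_xn_D(x,h)|\,dh_{-(D\cup B)}.\notag
\end{align}
Integrals over no variables are omitted. By the choice of $w$, the function $\kappa$ is smooth and depends continuously and multilinearly on $q_{-K}$. It is positive when the $q_i$ are.

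Call $z\in\R^D$ \emph{good} if $\partial n_i/\partial h_l\,(z,\cdot)\not\equiv0$ for every edge $(i,l)$. By analyticity, the good points form a dense open set. The next lemma removes the integral from~\eqref{eq:block}. It shows that varying $q_j$ alone has the same effect as fixing $\eta$ and varying the joint density of $N_A$ freely.

\begin{lemma}\label{lem:hidden}
Almost surely, for all good rational $z$ and all $k$,
\[
\{J^k_z\rho_{q[e]}:e\in\E\}=\mathcal W:=\operatorname{span}\big\{J^k_z\big[\chi(n_A(\cdot,\eta))\,\kappa(\cdot,\eta)\big]:\ \eta\in\R^B,\ \chi\in C^\infty(\R^A)\big\}.
\]
\end{lemma}
\begin{proof}
If $B=\emptyset$, then $A=\{j\}$ and the claim is immediate. Otherwise fix $z,k$ and condition on $q_{-K}$, which determines $\mathcal W$. By~\eqref{eq:block}, the left-hand side is always contained in $\mathcal W$. It suffices to prove equality for one choice of $q_i\in\E$, $i\in K\setminus\{j\}$, positive or not. For then some minor of the map $e\mapsto J^k_z\rho_{q[e]}$ of size $M=\dim\mathcal W$ is a nonzero polynomial in these $q_i$, and Lemma~\ref{lem:poly} applies.

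Choose a basis of $\mathcal W$ of the form
\[
w_t=J^k_z\big[\chi^t(n_A(\cdot,\eta^t))\,\kappa(\cdot,\eta^t)\big],\qquad t=1,\dots,M,
\]
with monomials $\chi^t$. It remains a basis under small changes of the $\eta^t$. The points $u^t=(n_A(z,\eta^t),\eta^t)$ lie in the closed set
\[
\Sigma=\{(n_A(z,\eta),\eta):\eta\in\R^B\}\subseteq\R^K.
\]
For a labeling $\lambda:K\to\{1,\dots,M\}$, define the mixed point $u^\lambda=(u_i^{\lambda(i)})_{i\in K}$.

We can arrange that $u^\lambda\notin\Sigma$ for all nonconstant $\lambda$. Indeed, since $K$ is connected, some edge $(i,l)$ has $\lambda(i)\ne\lambda(l)$. The relation $u^\lambda\in\Sigma$ implies
\[
n_i\big(z,\eta^{\lambda(i)}\big)=n_i\big(z,(\eta_{l'}^{\lambda(l')})_{l'\in B}\big).
\]
The right-hand side depends on $\eta_l^{\lambda(l)}$ because $z$ is good, and the left-hand side does not. So this is a nontrivial analytic equation in $(\eta^1,\dots,\eta^M)$. An arbitrarily small change violates all these finitely many equations.

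Choose $\delta>0$ such that the closed cubes of radius $\delta$ around these mixed points miss $\Sigma$. We define functions $q_i^t\in C_c^\infty(\R)$ supported within distance $\delta$ of $u_i^t$. For $i\in A$, let $q_i^t$ agree near $u_i^t$ with the $i$th factor of $\chi^t$. For $l\in B$, let $q_l^t$ be a narrow probability density around $\eta_l^t$.

Set $q_i=\sum_tq_i^t$ for $i\in K\setminus\{j\}$, take $e=q_j^t$, and expand~\eqref{eq:block}. There is one term for each labeling with $\lambda(j)=t$. A term with nonconstant $\lambda$ vanishes for $x$ near $z$, since the compact support of $\bigotimes_iq_i^{\lambda(i)}$ misses $\Sigma$. The Taylor polynomial of the remaining term tends to $w_t$ as the densities $q_l^t$ become narrower. For narrow enough densities, these $M$ Taylor polynomials form a basis of $\mathcal W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a rational point $z$ and a coordinate $\xi$ of $x_S$, consider the plane through $z$ on which only $\xi$ and $y$ vary. On it, use the coordinates $(\xi,s)$ with $s=n_j(\cdot,0)$, and put
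\[
Q_{z,\xi,r}(q)=\det\Big(\partial_\xi^\alpha\partial_s^\beta\,\frac{\kappa(\cdot,0)}{\partial_ys}\,(z)\Big)_{0\le\alpha,\beta\le r}.
\]
These are countably many polynomials in $q$. We work on the event of probability one on which Lemmata~\ref{lem:tangent} and~\ref{lem:hidden} hold and each $Q_{z,\xi,r}$ that is not the zero polynomial is nonzero at $q$.

Suppose that~\eqref{eq:fit} holds on $\Omega$ with order $r$. Shrink $\Omega$ so that all its points are good. The two lemmata give
\begin{equation}\label{eq:key}
J^k_z\big[\chi(n_A(\cdot,\eta))\,\kappa(\cdot,\eta)\big]\in J^k_z(\partial_y\T)
\end{equation}
for all $\eta$, all smooth $\chi$, all $k$ and all rational $z\in\Omega$. This relation restricts to each $(\xi,y)$-plane through a rational point, where it supplies hypothesis (b) of Lemma~\ref{lem:rank}.

We also note a consequence of~\eqref{eq:diffeo}. For $i\in S$, the $x$-gradients of $n_i$ and $n_j$ are linearly independent, and $\partial_yn_j\ne0$. So at each $(x,h)$,
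\begin{equation}\label{eq:minor}
\partial_\xi n_i\,\partial_yn_j-\partial_yn_i\,\partial_\xi n_j\neq0\quad\text{for some coordinate $\xi$ of $x_S$.}
\end{equation}
In the coordinates $(\xi,n_j)$ on that plane, this says $\partial_\xi n_i\ne0$.

\emph{Step 1: there is no confounding, that is, $A=\{j\}$.} Suppose $i\in A\setminus\{j\}$. Take a rational $z\in\Omega$, put $\eta=0$, and choose $\xi$ by~\eqref{eq:minor}. Use the coordinates $(\xi,s)$. One of the two functions $n_i$ and $n_i+n_j$ has nonzero derivatives at $z$ with respect to both $\xi$ and $s$. Subtract its value at $z$ and call the result $\zeta$. Since $\chi(s)\zeta^r$ is a function of $n_A$, relation~\eqref{eq:key} gives hypothesis (b) for $s_1=s$ and $\kappa_1=\zeta^r\kappa(\cdot,0)$. By~\eqref{eq:anti}, hypothesis (a) holds with $t_1=r+1$. This contradicts Lemma~\ref{lem:rank}.

\emph{Step 2: the response does not affect the regressors, that is, $\partial_yn_i\equiv0$ for $i\in S$.} Suppose this fails for some $i$. By Step~1, $n_i$ does not depend on $\eta$. By analyticity, there are a rational $z\in\Omega$ and a point $h^0$ with $h^0_B=0$ such that $\partial_yn_i(z,h^0)\ne0$. Choose $\xi$ by~\eqref{eq:minor} and put $\zeta=n_i(\cdot,h^0)-n_i(z,h^0)$. In the coordinates $(\xi,s)$, both derivatives of $\zeta$ are nonzero at $z$.

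We claim that $Q_{z,\xi,r}$ is not the zero polynomial. Let $q_i(t)=(t-n_i(z,h^0))^r$ near $n_i(z,h^0)$. For the other $i'\in S$, let $q_{i'}=1$ near $n_{i'}(z,h^0)$. For $l\notin D\cup B$, let $q_l$ be a probability density that concentrates at $h_l^0$. In the limit, the Taylor coefficients of $\kappa(\cdot,0)$ at $z$ become those of $\zeta^r|\det\partial_xn_D(\cdot,h^0)|$. The claim follows from~\eqref{eq:anti}.

Hence $Q_{z,\xi,r}\ne0$ at the actual noise densities. Lemma~\ref{lem:rank} applies with $s_1=s$, $\kappa_1=\kappa(\cdot,0)$ and $t_1=r+1$, which is a contradiction.

\emph{Step 3: the noise of the response is scalar, that is, $\partial_\xi n_j/\partial_yn_j$ does not depend on $\eta$ for any coordinate $\xi$ of $x_S$.} Otherwise, by analyticity, this ratio is a nonconstant continuous function of $\eta$ at some rational $z\in\Omega$. Choose $\eta^1,\dots,\eta^{r+1}$ at which it takes distinct values. On the $(\xi,y)$-plane through $z$, put $s_a=n_j(\cdot,\eta^a)$ and $\kappa_a=\kappa(\cdot,\eta^a)>0$. Lemma~\ref{lem:rank} applies with all $t_a=1$ and gives $r+1\le r$, again a contradiction.

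\emph{Step 4: conclusion.} By Steps~1 and~2, $n_S$ depends on neither $y$ nor $\eta$. It is injective in $x_S$. Indeed, if two values of $x_S$ gave the same $n_S$, we could complete both by values of $y$ with $n_j=0$, contrary to~\eqref{eq:diffeo}. So the equation $n_S(X_D,N_{-D})=N_S$ determines $X_S$ as a function of $N_{-K}$.

The level sets of $s=n_j(\cdot,0)$ in $\R^D$ are graphs over $\R^S$ and hence connected. By Step~3, each $n_j(\cdot,\eta)$ is constant on them. Thus $n_j(x,\eta)=\mu(s(x),\eta)$ for some function $\mu$, and $\mu(\cdot,\eta)$ is a bijection by~\eqref{eq:diffeo}. The equation $\mu(s(X_D),N_B)=N_j$ shows that $s(X_D)$ is a function of $N_K$. In particular, it is independent of $X_S$.

Since $X_D$ has a positive density, $s(X_D)$ has a continuous, strictly increasing distribution function $G$. Therefore $C=G\circ s$ or $C=1-G\circ s$, according to the sign of $\partial_ys$, is a version of the conditional distribution function. It is continuous and strictly increasing in $y$, and continuous versions are unique. This proves (i).

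For (ii), let $\tilde x=X^S(x_S,u_{-S})$. This point is also the unintervened state of a unit $u'$ with $u'_{-S}=u_{-S}$. Since $K\cap S=\emptyset$, part (i) gives $C(\tilde x_j\mid x_S)=R(u')=R(u)$. The last assertion follows because $R$ is uniform.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\begin{proof}
Number the observed variables along a topological order of $\G$. By the Markov property, $C_j$ is also the conditional distribution function of $X_j$ given $X_1,\dots,X_{j-1}$. So Theorem~\ref{thm:main} applies with $S=\{1,\dots,j-1\}$. It shows that $R_j$ does not depend on $u_i$ for $i<j$, and that $X_1,\dots,X_{j-1}$ do not depend on $u_j$. For $j<i\le p$, the residual $R_j$ is a function of $X_1,\dots,X_{i-1}$, so it does not depend on $u_i$ either. Hence
\begin{equation}\label{eq:own}
R_j\text{ does not depend on }u_i\text{ for any }i\in V\setminus\{j\}.
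\end{equation}

Now let $S\subseteq V$ be arbitrary and $\tilde x=X^S(x_S,u_{-S})$. As before, $\tilde x$ is the unintervened state of a unit $u'$ that differs from $u$ only on $S$. By~\eqref{eq:own},
\[
C_j(\tilde x_j\mid\tilde x_{\PA_j})=R_j(u')=R_j(u)\qquad\text{for all }j\in V\setminus S.
\]
So $\tilde x_V$ is the unique solution of the fitted SEM under $do(X_S=x_S)$, with the residuals of unit $u$. This is the statement about counterfactuals.

Each $R_j$ is uniform and independent of $X_1,\dots,X_{j-1}$, so the residuals are jointly independent. The interventional distributions are therefore the truncated factorizations of $\G$, and $\G$ is a true causal graph.

Finally, take $S=V\setminus\{j\}$. Then $X_j^S=C_j^{-1}(R_j\mid x_{\PA_j})$, and $R_j$ takes all values in $(0,1)$. So $X_j^S$ depends on $x_i$ if and only if $C_j$ does. Causal minimality means that each $C_j$ depends on all parents of $j$. This determines the edges.
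\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}\label{app:smooth}

\begin{proof}
Number the variables along the fitted DAG and consider $j=p,p-1,\dots,1$. Assume that the functions $n_1,\dots,n_j$ of Condition~\ref{cond} do not depend on $x_{j+1},\dots,x_p$. For $j=p$ this is vacuous. With $D=\{1,\dots,j\}$ we then have $n^D=(n_1,\dots,n_j)$, which does not depend on $h$.

The bipartite graph of Appendix~\ref{app:main} thus has no edges. Every point is good, Lemma~\ref{lem:hidden} is immediate, and Steps~1 and~3 are vacuous. Step~2 uses analyticity only to find a rational point of $\Omega$ at which $\partial_yn_i\ne0$. Since the sets of representation have dense union, one of them contains such a point. So the conclusion of Theorem~\ref{thm:main} holds for $j$ and $S=\{1,\dots,j-1\}$. Step~2 also shows that $n_1,\dots,n_{j-1}$ do not depend on $x_j$, which continues the induction. Appendix~\ref{app:graph} uses nothing else.

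An SEM as in the second statement satisfies the smooth version of Condition~\ref{cond}, and its conditional distribution functions are represented everywhere. Two such SEMs with the same law therefore have the same causally minimal DAG as soon as one of them has generic noise densities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
Each round makes at most $|D|$ calls. Adding or removing a regressor on which a conditional law does not depend preserves finite order. So a returned DAG fits with finite order and satisfies causal minimality, and Theorem~\ref{thm:graph} applies.

It remains to show that the procedure does not abstain if some DAG fits. Suppose that a DAG $\G$ over the current set $D$ fits $X_D$ with finite order. A sink of $\G$ passes the test in step~2. Let $j$ be any index that passes. By Theorem~\ref{thm:main}, $X_{D\setminus\{j\}}$ does not depend on $u_j$. Vary $u_j$ and keep the other noise values fixed. By~\eqref{eq:diffeo}, $X_j$ runs through all of $\R$. By~\eqref{eq:own}, with $D$ in place of $V$, the residuals $R_i$ of $\G$ with $i\neq j$ do not change. Hence no $C_i$ with $i\ne j$ depends on $x_j$. Deleting $j$ from $\G$ therefore leaves a DAG that fits $X_{D\setminus\{j\}}$ with finite order. The claim follows by induction.
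\end{proof}

\end{document}
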